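# A Short Convergence Proof for Federated Inexact ADMM with Mixed Error Criteria

Claude

*Autonomous unpublished manuscript*

## Abstract

The federated inexact ADMM with mixed error criteria (FIAME) has an $O(1/T)$ stationarity bound and, under a Kurdyka-Łojasiewicz (KL) assumption, convergence rates for its iterates. The existing proof rests on a five-variable potential function built from the augmented Lagrangian. We prove both guarantees without a potential function. Eliminating the multiplier turns the method into a perturbed proximal point iteration on the objective. The triangle inequality over a window of rounds then gives one estimate, from which both guarantees follow. The proof covers every dual step size in $(0,2)$ and needs the KL property only for the objective, at one point. We also correct three false details in the original statements.

## 1. Introduction

In federated learning, $p$ agents fit a common model while each keeps its own data. With a regularizer or a constraint, the training problem is

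$$\min_{x\in\mathbb R^n}\ \varphi(x):=\sum_{i=1}^p f_i(x)+g(x),\tag{1}$$

where each $f_i$ has a Lipschitz gradient and may be nonconvex, and $g$ is proper, closed and convex.

Splitting methods give each agent a subproblem that it can solve only approximately. FIAME (Anonymous, n.d.), cited below as [FI], accepts a local solution once its residual is small compared with both the current and the previous step. The main result of [FI] has two parts: an $O(1/T)$ bound for stochastic local solvers (Theorem 4.5 there), and convergence rates for deterministic ones (Theorem 4.9 there).

Both parts are derived from a potential function $H$ [FI, Theorem 4.2]. That route tunes the weights in $H$ separately for $\tau<1$ and $\tau>1$, where $\tau$ is the dual step size. It then bounds $H$ below by contradiction, estimates the five blocks of $\partial H$, and makes the KL inequality uniform over the accumulation set. We show that all of these steps can be dropped.

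### 1.1. Our Contributions

Let $a_t$ measure the step and the constraint violation in round $t$. We prove directly that the server iterates $y^t$ satisfy

$$\sum_{t=s}^T a_t^2\le C_1\big(\mathbb E\varphi(y^s)-\mathbb E\varphi(y^T)\big)+C_2a_s^2 .$$

The complexity bound is immediate, because $\varphi$ is bounded below. The rates follow by applying the KL inequality for the objective to the right-hand side. The whole proof is in Appendices A and B.1–B.3, and it uses only elementary convex analysis.

The proof does not use $H$. To recover the statements of [FI] that mention $H$, we treat them separately in Section 4.2.

Three details of [FI] are false as printed, so we prove corrected versions. Section 5 gives a counterexample to each.

1. Theorem 4.9 needs an accumulation point. Its proof assumes that the iterates are bounded, but its statement omits this.
2. The exponent in Theorem 4.9(iii) must be $\frac{1-\alpha}{2\alpha-1}$, which is what its proof derives, in place of $\frac1{4\alpha-2}$.
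3. For $\tau<1$, the explicit constants in Theorem B.3 lack a factor $1/\tau$.

Our hypotheses cover the entire corrected parameter range of [FI]; see Appendix C.

### 1.2. Related Work

**Nonconvex ADMM.** The closest analyses outside [FI] are those of Gonçalves et al. (2017) for complexity and Boţ & Nguyen (2018) for KL rates. Both allow $\tau\in(0,2)$, and our recursion (8) is an inexact form of their multiplier recursion. Bai et al. (2025) and Zeng et al. (2024) treat inexact subproblems. Themelis & Patrinos (2017) simplify the exact method through the Douglas-Rachford envelope; their relaxation agrees with the present one at $\tau=1$. These works allow nonconvex $g$ and more general linear constraints. Our argument uses the convexity of $g$ and the consensus structure assumed in [FI]. Table 1 compares the proofs.

**Relative errors in federated learning.** Tran-Dinh et al. (2021) and Dai et al. (2026) obtain $O(1/T)$ bounds under other relative criteria. They also allow partial participation.

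**Sources of the techniques.** Eckstein & Bertsekas (1992) identified convex ADMM with a proximal point method for an auxiliary monotone operator. Comparing norms of whole sequences is the small-gain idea, used in distributed optimization by Nedić et al. (2017). Our KL step is Łojasiewicz's length argument in the discrete form of Absil et al. (2005). We apply it to a tail sum, as Feireisl & Simondon (2000) did with a tail integral. The rate exponents are those of Attouch & Bolte (2009). Qiu et al. (2024) give another KL framework for non-descent methods. Our contribution is the window estimate, which lets these tools act directly on the objective of ADMM.

*Table 1. What each analysis tracks. AL = augmented Lagrangian.*

| Work | Subproblems | Quantity telescoped | Assumption for iterate rates |
|---|---|---|---|
| Gonçalves et al. | exact | AL + weighted squared steps | – |
| Boţ & Nguyen | exact | AL + weighted squared steps | KL for a Lagrangian function |
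| [FI] | mixed criterion | AL + weighted squared steps | KL for $H$ |
| This paper | mixed criterion | the objective | KL for the objective |

## 2. Preliminaries

We write $d(a,\mathcal A)$ for the distance from a point to a set, $r_+=\max\{r,0\}$, and $\mathbb E_t$ for expectation conditional on the iterates up to round $t$. For $X=(x_1,\dots,x_p)\in\mathbb R^{np}$, let

$$F(X)=\sum_i f_i(x_i),\qquad G(X)=\begin{cases}g(x_1)&\text{if }x_1=\dots=x_p,\\+\infty&\text{otherwise,}\end{cases}\qquad \Phi=F+G .$$

Let $L>0$ be any Lipschitz modulus of $\nabla F$. The sum of the moduli of the $\nabla f_i$, used in [FI], is one choice. Throughout, we assume only that $\inf\Phi=\inf\varphi>-\infty$, whereas [FI] bounds each $f_i$ and $g$ below.

We have $\partial\Phi=\nabla F+\partial G$. Convexity of $G$ and smoothness of $F$ give

$$\Phi(U)\ge\Phi(Y)+\langle V,U-Y\rangle-\tfrac L2\|U-Y\|^2\qquad\text{for all }U\text{ and all }V\in\partial\Phi(Y).\tag{2}$$

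**Definition 2.1.** A point $x$ is *stationary* for $f$ if $0\in\partial f(x)$.

**Definition 2.2 (KL property and exponent).** A proper closed function $f$ has the *KL property with exponent* $\alpha\in[0,1)$ at $\hat x\in\operatorname{dom}\partial f$ if there are $c>0$ and $\rho\in(0,1]$ such that

$$(f(x)-f(\hat x))^\alpha\le c\,d(0,\partial f(x))$$

whenever $\|x-\hat x\|<\rho$ and $0<f(x)-f(\hat x)<\rho$. It is a *KL function with exponent* $\alpha$ if this holds at every point of $\operatorname{dom}\partial f$.

The property persists when $\alpha$ is increased.

## 3. Federated Inexact ADMM with Mixed Error Criteria

Let $L_\beta(X,Y,Z)=F(X)+G(Y)+\langle Z,X-Y\rangle+\frac\beta2\|X-Y\|^2$.

**Algorithm 1** (Algorithm 3 of [FI]). Fix $\beta>L$, $\tau\in(0,2)$, $\epsilon>0$ and points $X^{-1},X^0,Y^0,Z^0$. For $t=0,1,\dots$:

1. Find $X^{t+1}$ whose residual
$$e^t:=\nabla F(X^{t+1})+Z^t+\beta(X^{t+1}-Y^t)\tag{3}$$
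satisfies
$$\mathbb E_t\|e^t\|^2\le\epsilon\min\{\|X^t-X^{t-1}\|^2,\ \mathbb E_t\|X^{t+1}-X^t\|^2\}.\tag{4}$$
2. Set $Z^{t+1}=Z^t+\tau\beta(X^{t+1}-Y^t)$.
3. Set $Y^{t+1}=\arg\min_Y L_\beta(X^{t+1},Y,Z^{t+1})$.

In FIAME, agent $i$ enforces (4) on its own block with a tolerance $\epsilon_i$, and the server computes

$$y^{t+1}=\operatorname{Prox}_{g/(\beta p)}\Big(\tfrac1p\textstyle\sum_i(x_i^{t+1}+z_i^{t+1}/\beta)\Big).$$

The following reduction is from [FI]. We prove it in Appendix A.1.

**Proposition 3.1.** *FIAME is an instance of Algorithm 1 with $\epsilon=\max_i\epsilon_i$ and $Y^t=(y^t,\dots,y^t)$ for $t\ge1$. Moreover, $d^2(0,\partial\varphi(y))\le p\,d^2(0,\partial\Phi(Y))$ whenever $Y=(y,\dots,y)$.*

We now eliminate the multiplier. Put

$$D^t=X^{t+1}-X^t,\qquad R^t=X^{t+1}-Y^t,\qquad a_t=\big(\mathbb E\|D^t\|^2+\mathbb E\|R^t\|^2\big)^{1/2}.\tag{5}$$

The letter $C$ denotes positive constants that depend only on $L,\beta,\tau,\epsilon$. In Section 4.1 and its proofs they may also depend on the KL constants.

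**Proposition 3.2.** *For each $t\ge1$ there is $V^t\in\partial\Phi(Y^t)$ such that*

$$V^t+\beta D^t=e^t+\nabla F(Y^t)-\nabla F(X^{t+1}),\tag{6}$$

$$Y^t-Y^{t-1}=D^t-(R^t-R^{t-1}),\tag{7}$$

$$R^t=(1-\tau)R^{t-1}+W^t,\qquad \beta W^t:=e^t-e^{t-1}-\nabla F(X^{t+1})+\nabla F(X^t).\tag{8}$$

*All iterates are square integrable. For $t\ge1$, $\Phi(Y^t)$ is integrable and $\mathbb E\|V^t\|^2\le Ca_t^2$.*

The proof is in Appendix A.2. If $e$ and $R$ vanished, (6) and (7) would give the proximal point step $\beta(Y^{t-1}-Y^t)\in\partial\Phi(Y^t)$. Equation (8) shows why $R$ is small: it contracts by the factor $|1-\tau|$ and is driven by a term of order $D/\beta$.

## 4. Convergence Analysis of Algorithm 1

Set

$$\sigma=\sqrt\epsilon,\qquad \lambda=\frac{L+2\sigma}{\beta},\qquad m=1-|1-\tau|,\qquad k=\frac\lambda m .$$

Our condition on the parameters is

$$\eta:=1-(\lambda+\tau k)^2-\frac{(\sigma+Lk)^2}{\beta(\beta-L)}>0 .\tag{9}$$

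For any fixed $\tau\in(0,2)$ and $\epsilon>0$, we have $\eta\to1$ as $\beta\to\infty$. So (9) holds for all large $\beta$.

The next theorem is the central estimate. Its proof is in Appendix B.1.

**Theorem 4.1.** *Assume (9). There are $C_1,C_2>0$, depending only on $L,\beta,\tau,\epsilon$, such that for $0\le s<T$,*

$$\sum_{t=s}^Ta_t^2\le C_1\big(\mathbb E\Phi(Y^s)-\mathbb E\Phi(Y^T)\big)+C_2a_s^2.\tag{10}$$

*Consequently $\sum_t a_t^2<\infty$, the values $\mathbb E\Phi(Y^t)$ have a finite limit $\Phi_*$, and*

$$h_s:=\sum_{t\ge s}a_t^2\le C_1\big(\mathbb E\Phi(Y^s)-\Phi_*\big)+C_2a_s^2.\tag{11}$$

Summing $\mathbb E\|V^t\|^2\le Ca_t^2$ and using Proposition 3.1 gives the first part of the main result.

**Theorem 4.2.** *Assume (9). For every $T\ge0$,*

$$\frac1{T+1}\sum_{t=0}^T\mathbb E\,d^2\big(0,\partial\Phi(Y^{t+1})\big)\le\frac{Ch_0}{T+1},$$

*where $h_0$ is finite and at most $C_1(\Phi(Y^0)-\inf\Phi)+C_2a_0^2$. For FIAME, the same bound multiplied by $p$ holds for $d^2(0,\partial\varphi(y^{t+1}))$.*

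### 4.1. Convergence Properties in the Deterministic Case

In this subsection the local solver is deterministic. We first identify the accumulation points; see Appendix B.2.

**Proposition 4.3.** *Assume (9). Every accumulation point $Y^*$ of $\{Y^t\}$ is stationary for $\Phi$ and satisfies $\Phi(Y^*)=\Phi_*$.*

The second part of the main result is proved in Appendix B.3.

**Theorem 4.4.** *Assume (9). Suppose $\{Y^t\}$ has an accumulation point $Y^*$ at which $\Phi$ has the KL property with exponent $\alpha$. Then*

$$d_t:=\big\|(X^t,Y^t,Z^t)-(Y^*,Y^*,-\nabla F(Y^*))\big\|\to0,$$

*at the following rates.*

*(i) If $\alpha\le\frac12$, then $d_t$ and $d^2(0,\partial\Phi(Y^t))$ are $O(\rho_1^t)$ for some $\rho_1\in(0,1)$.*

*(ii) If $\alpha>\frac12$, then $d_t=O\big(t^{-\frac{1-\alpha}{2\alpha-1}}\big)$ and $d^2(0,\partial\Phi(Y^t))=O\big(t^{-\frac1{2\alpha-1}}\big)$.*

By Proposition 3.1, the server iterates of FIAME converge to a stationary point of (1) at the same rates. The last exponent improves the exponent $\frac{1-\alpha}{2\alpha-1}$ of [FI, Corollary 4.11].

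### 4.2. Statements Involving the Potential Function

For $\Gamma,\Upsilon>0$, [FI] defines

$$H(X,Y,Z,X',Z')=L_\beta(X,Y,Z)+\frac\Gamma{\tau\beta}\|Z-Z'\|^2+\Upsilon\|X-X'\|^2$$

and $H_t=\mathbb EH(X^t,Y^t,Z^t,X^{t-1},Z^{t-1})$. It imposes the KL assumption on $H$. That assumption implies ours; see Appendix B.4.

**Proposition 4.5.** *Let $H$ be a KL function with exponent $\alpha$, and let $Y^*$ be stationary for $\Phi$. Then $\Phi$ has the KL property with exponent $\alpha$ at $Y^*$, and necessarily $\alpha\ge\frac12$.*

Thus Theorem 4.4 contains the corrected [FI, Theorem 4.9]. The finite convergence asserted there for $\alpha=0$ holds vacuously.

Finally, we recover [FI, Theorem 4.2] and the form of the constant in [FI, Theorem 4.5]. Nothing above depends on this result. Its descent part follows the usual Lagrangian argument, while the lower bound comes from a direct comparison with the objective. The proof is in Appendix B.5.

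**Theorem 4.6.** *Suppose that*

$$1-\lambda>2\tau k^2,\tag{12}$$

*which also holds for all large $\beta$.*

*(i) There are $\Gamma,\Upsilon,\delta>0$ such that, for $t\ge1$, we have $H_t\ge\mathbb E\Phi(Y^t)$ and*

$$H_{t+1}\le H_t-\delta\,\mathbb E\|X^t-X^{t-1}\|^2-\tfrac\beta2\mathbb E\|Y^{t+1}-Y^t\|^2 .$$

*Hence $H_t$ has a finite limit $H_*$.*

*(ii) If (9) also holds, then $H_*=\Phi_*$ and*

$$h_0\le C\big(L_\beta(X^0,Y^0,Z^0)-H_*+\epsilon_0\big),\qquad\text{where }\epsilon_0:=C\|\nabla F(X^0)+Z^0\|^2 .$$

The symbol $\epsilon_0$ is left undefined in [FI, Theorem 4.5]. With the value above, that theorem follows from Theorem 4.2.

## 5. Examples

These examples show that the three corrections are necessary. In each, $n=p=1$ and the subproblems are solved exactly.

**An accumulation point must be assumed.** Take $f_1(x)=\log(1+e^x)$ and $g=0$. Then $H$ is smooth and has no stationary point, so it is a KL function with every exponent. The iterates cannot converge, because their limit would be stationary for $f_1$.

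**The printed sublinear rate fails.** Take $f_1(x)=x^4/(1+x^2)$, $g=0$ and $(X^0,Y^0,Z^0)=(1,1,0)$. In the coordinates $X$ and $w=(X-Y,Z,X-X',Z-Z')$, the function $H$ is $f_1(X)$ plus a nondegenerate quadratic form in $w$. Its only stationary point is the origin. Near the origin, $|H|=O(X^4+\|w\|^2)$ and $|X|^3+\|w\|=O(\|\nabla H\|)$. So $H$ is a KL function with exponent $3/4$, and the printed rate would be $O(1/t)$.

Here $Z^t=\beta(Y^t-X^t)$ for all $t$, so (3) reads $X^t=X^{t+1}+f_1'(X^{t+1})/\beta$. Hence $X^t\downarrow0$. Since $f_1'(x)\le4x^3$ for $x>0$,

$$(X^{t+1})^{-2}-(X^t)^{-2}\le 2(X^t-X^{t+1})(X^{t+1})^{-3}\le8/\beta .$$

Therefore $X^t\ge(1+8t/\beta)^{-1/2}$, which matches the rate in Theorem 4.4(ii).

**The penalty must account for small $\tau$.** Take $f_1=\cos$, $g(y)=\frac58y^2$, $L=1$, $\beta=3$ and $\tau=\frac1{20}$. The printed conditions of [FI, Theorem B.3] hold with $\kappa=\frac12$, small $\zeta$, and then small $\epsilon$.

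The map $(Y^t,Z^t)\mapsto(Y^{t+1},Z^{t+1})$ is smooth and sends only the origin to the origin. Its Jacobian there is

$$\begin{pmatrix}183/170&-23/170\\3/40&37/40\end{pmatrix}.$$

The eigenvalues are nonreal with squared modulus $171/170>1$, so no nonzero orbit tends to the origin.

If $Y^t\to0$, then Step 3 gives $3X^t+Z^t\to0$, and Step 2 gives $(1+\tau)Z^{t+1}=Z^t+o(1)$. This forces $Z^t\to0$. Hence $Y^t\not\to0$ on any nonzero orbit. Since $|\Phi'(y)|\ge|y|/4$, the series $\sum_t|\Phi'(Y^t)|^2$ diverges, and the $O(1/T)$ bound fails.

## 6. Conclusion

FIAME can be analyzed through its objective alone. The objective need not decrease in each round, but over any window the perturbations are absorbed, up to one boundary term. That estimate gives the complexity bound directly, and it gives the rates through the classical Łojasiewicz argument.

## References

Absil, P.-A., Mahony, R., and Andrews, B. Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.*, 16(2):531–547, 2005.

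Anonymous. Federated inexact alternating direction method of multipliers with mixed error criteria for federated learning. Manuscript submitted to ICML, n.d. Cited as [FI].

Attouch, H. and Bolte, J. On the convergence of the proximal algorithm for nonsmooth functions involving analytic features. *Math. Program.*, 116:5–16, 2009.

Bai, J., Zhang, M., and Zhang, H. An inexact ADMM for separable nonconvex and nonsmooth optimization. *Comput. Optim. Appl.*, 2025.

Boţ, R. I. and Nguyen, D.-K. The proximal alternating direction method of multipliers in the nonconvex setting: convergence analysis and rates. arXiv:1801.01994, 2018.

Dai, S., Pan, J., and Yan, M. Relative-error composite federated optimization with one server-side proximal step per round. arXiv:2611.04448, 2026.

Eckstein, J. and Bertsekas, D. P. On the Douglas-Rachford splitting method and the proximal point algorithm for maximal monotone operators. *Math. Program.*, 55:293–318, 1992.

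Feireisl, E. and Simondon, F. Convergence for semilinear degenerate parabolic equations in several space dimensions. *J. Dynam. Differential Equations*, 12:647–673, 2000.

Gonçalves, M. L. N., Melo, J. G., and Monteiro, R. D. C. Convergence rate bounds for a proximal ADMM with over-relaxation stepsize parameter for solving nonconvex linearly constrained problems. arXiv:1702.01850, 2017.

Nedić, A., Olshevsky, A., and Shi, W. Achieving geometric convergence for distributed optimization over time-varying graphs. *SIAM J. Optim.*, 27(4):2597–2633, 2017.

Qiu, J., Ma, B., Li, X., and Milzarek, A. A KL-based analysis framework with applications to non-descent optimization methods. arXiv:2406.02273, 2024.

Themelis, A. and Patrinos, P. Douglas-Rachford splitting and ADMM for nonconvex optimization: tight convergence results. arXiv:1709.05747, 2017.

Tran-Dinh, Q., Pham, N. H., Phan, D. T., and Nguyen, L. M. FedDR – randomized Douglas-Rachford splitting algorithms for nonconvex federated composite optimization. In *NeurIPS*, 2021.

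Zeng, Y., Bai, J., Wang, S., and Wang, Z. A unified inexact stochastic ADMM for composite nonconvex and nonsmooth optimization. arXiv:2403.02015, 2024.

## A. Proofs of results in Section 3

### A.1. Proof of Proposition 3.1

Summing the agents' criteria gives (4), because a sum of minima is at most the minimum of the sums. For $Y=(y,\dots,y)$, the function minimized in Step 3 equals, up to a constant,

$$g(y)+\tfrac{\beta p}2\Big\|y-\tfrac1p\textstyle\sum_i(x_i^{t+1}+z_i^{t+1}/\beta)\Big\|^2 .$$

Its minimizer is the server update.

If $\xi\in\partial G(Y)$, the subgradient inequality gives $\sum_i\xi_i\in\partial g(y)$. So $V\in\partial\Phi(Y)$ implies $\sum_iv_i\in\partial\varphi(y)$, and $\|\sum_iv_i\|^2\le p\|V\|^2$. ∎

### A.2. Proof of Proposition 3.2

The optimality condition of Step 3 gives

$$V^t:=\nabla F(Y^t)+Z^t+\beta(X^t-Y^t)\in\partial\Phi(Y^t).$$

Comparing this with (3) gives (6). Identity (7) follows from (5). Subtracting (3) at $t-1$ from (3) at $t$, and using $Z^t-Z^{t-1}=\tau\beta R^{t-1}$, gives (8). The bound on $\mathbb E\|V^t\|^2$ follows from (4) and (6).

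Square integrability follows by induction. The first bound in (4) gives it for $e^t$. It passes to $X^{t+1}$ because $\nabla F+\beta I$ is strongly monotone, then to $Z^{t+1}$, and then to $Y^{t+1}$ because proximal maps are nonexpansive. Finally, $\Phi(Y^t)$ is bounded below, and (2) with a fixed $U\in\operatorname{dom}\Phi$ gives it an integrable upper bound. ∎

## B. Details and proofs of results in Section 4

### B.1. Proof of Theorem 4.1

Write $\Delta U^t=U^t-U^{t-1}$. By (7),

$$2\langle D^t,\Delta Y^t\rangle=\|D^t\|^2+\|\Delta Y^t\|^2-\|\Delta R^t\|^2 .$$

For $t\ge1$, inequality (2), this identity and Young's inequality give

$$\begin{aligned}\Phi(Y^t)-\Phi(Y^{t-1})&\le\langle V^t,\Delta Y^t\rangle+\tfrac L2\|\Delta Y^t\|^2\\&=\langle V^t+\beta D^t,\Delta Y^t\rangle-\tfrac{\beta-L}2\|\Delta Y^t\|^2+\tfrac\beta2\|\Delta R^t\|^2-\tfrac\beta2\|D^t\|^2\\&\le\frac{\|V^t+\beta D^t\|^2}{2(\beta-L)}+\frac\beta2\|\Delta R^t\|^2-\frac\beta2\|D^t\|^2 .\end{aligned}\tag{13}$$

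Fix $s<T$. On random sequences, use the norm

$$|U|=\Big(\sum_{t=s+1}^T\mathbb E\|U^t\|^2\Big)^{1/2}.$$

Let $U_-$ denote the delayed sequence $(U^{t-1})$. Then $|D_-|\le|D|+a_s$ and $|R_-|\le|R|+a_s$. By (4), $|e|\le\sigma|D|$ and $|e_-|\le\sigma|D_-|$.

The triangle inequality in (8) gives $|W|\le\lambda|D|+Ca_s$ and $|R|\le(1-m)(|R|+a_s)+|W|$. Therefore

$$\begin{aligned}|R|&\le k|D|+Ca_s,\\|\Delta R|=|W-\tau R_-|&\le(\lambda+\tau k)|D|+Ca_s,\\|V+\beta D|\le\sigma|D|+L|R|&\le(\sigma+Lk)|D|+Ca_s,\end{aligned}$$

where the last line uses (6). Sum (13) over the window, take expectations, and insert the last two bounds:

$$\mathbb E\Phi(Y^T)-\mathbb E\Phi(Y^s)\le-\tfrac{\beta\eta}2|D|^2+Ca_s|D|+Ca_s^2\le-\tfrac{\beta\eta}4|D|^2+Ca_s^2 .$$

Since $\sum_{t=s}^Ta_t^2=a_s^2+|D|^2+|R|^2\le(1+2k^2)|D|^2+Ca_s^2$, this proves (10). (If $s=0$ and $\Phi(Y^0)=+\infty$, then (10) is trivial.)

Taking $s=1$ and using $\inf\Phi>-\infty$ gives $\sum_ta_t^2<\infty$. Next, (10) gives

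$$\limsup_{T}\mathbb E\Phi(Y^T)\le\mathbb E\Phi(Y^s)+(C_2/C_1)a_s^2 .$$

Taking the lower limit in $s$ shows that $\mathbb E\Phi(Y^t)$ converges. Letting $T\to\infty$ in (10) gives (11). ∎

### B.2. Proof of Proposition 4.3

We have $V^t\to0$ and $\Phi(Y^t)\to\Phi_*$. The graph of $\nabla F+\partial G$ is closed, so $0\in\partial\Phi(Y^*)$. Apply (2) with $U=Y^*$ and $(Y,V)=(Y^t,V^t)$ along a subsequence tending to $Y^*$. This gives $\Phi(Y^*)\ge\Phi_*$, and lower semicontinuity gives the reverse inequality. ∎

### B.3. Proof of Theorem 4.4

Let $\theta=\max\{\alpha,\frac12\}$, and take $\rho$ from Definition 2.2. Since $X^t-Y^t=R^t-D^t\to0$, there is $t_0\ge1$ such that for $t\ge t_0$,

$$a_t\le1,\qquad\|X^t-Y^t\|<\rho/2,\qquad\Phi(Y^t)<\Phi_*+\rho .$$

Suppose $t\ge t_0$ and $\|X^t-Y^*\|<\rho/2$. By (11), the KL inequality, $\|V^t\|\le Ca_t$ and $2\theta\ge1$,

$$h_t^\theta\le C\big((\Phi(Y^t)-\Phi_*)_+^\theta+a_t^{2\theta}\big)\le Ka_t\tag{14}$$

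for a constant $K>0$. Since $a_t^2=h_t-h_{t+1}$, concavity of $r\mapsto r^{1-\theta}$ gives

$$a_t\le K\,\frac{h_t-h_{t+1}}{h_t^\theta}\le K'\big(h_t^{1-\theta}-h_{t+1}^{1-\theta}\big),\qquad K':=\frac K{1-\theta}.\tag{15}$$

If $h_t=0$, the outer inequality in (15) is trivial.

Choose $s\ge t_0$ with $\|X^s-Y^*\|+K'h_s^{1-\theta}<\rho/2$. Since $\|X^{t+1}-X^t\|\le a_t$, summing (15) shows inductively that $\|X^t-Y^*\|<\rho/2$ for all $t\ge s$. Thus (14) and (15) hold for all $t\ge s$, and $\sum_{j\ge t}a_j\le K'h_t^{1-\theta}$.

We also have $\|Z^{t+1}-Z^t\|\le\tau\beta a_t$ and $\|X^t-Y^t\|\le2a_t$. So all three sequences converge. Both $X^t$ and $Y^t$ tend to $Y^*$, and (3) gives $Z^t\to-\nabla F(Y^*)$. For $t\ge s$,

$$d_t\le Ch_t^{1-\theta},\qquad d^2(0,\partial\Phi(Y^t))\le Ca_t^2\le Ch_t .$$

It remains to bound $h_t$, and we may assume that it never vanishes. By (14), $h_t-h_{t+1}\ge K^{-2}h_t^{2\theta}$. If $\theta=\frac12$, this is geometric decay. If $\theta>\frac12$, convexity of $r\mapsto r^{1-2\theta}$ gives

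$$h_{t+1}^{1-2\theta}-h_t^{1-2\theta}\ge(2\theta-1)\frac{h_t-h_{t+1}}{h_t^{2\theta}}\ge\frac{2\theta-1}{K^2},$$

so $h_t=O(t^{-1/(2\theta-1)})$. ∎

This completes the proof of the main result. The remaining appendices connect it with the formulation in [FI].

### B.4. Proof of Proposition 4.5

The map $P(Y)=(Y,Y,-\nabla F(Y),Y,-\nabla F(Y))$ is continuous, and

$$H(P(Y))=\Phi(Y),\qquad\partial H(P(Y))=\{0\}\times\partial\Phi(Y)\times\{0\}^3 .$$

So the KL inequality for $H$ at $P(Y^*)$ restricts to the one for $\Phi$ at $Y^*$.

Now add a small $u\ne0$ to the fourth block of $P(Y^*)$. The value of $H$ rises by $\Upsilon\|u\|^2$, and $(-2\Upsilon u,0,0,2\Upsilon u,0)$ is a subgradient. The KL inequality gives $\|u\|^{2\alpha}=O(\|u\|)$ as $u\to0$, so $\alpha\ge\frac12$. ∎

### B.5. Proof of Theorem 4.6

Let $x_t=(\mathbb E\|D^t\|^2)^{1/2}$, $r_t=(\mathbb E\|R^t\|^2)^{1/2}$, and

$$\mu=\frac{\beta-L}2-\sigma=\frac{\beta(1-\lambda)}2,\qquad w=\frac{L+\sigma}{L+2\sigma}\in(0,1).$$

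Condition (12) says $\mu>\tau\beta k^2$. So we can choose $\Gamma>\frac1m-1$ with $b:=(1+\Gamma)\tau\beta mk^2<\mu$. Put $\Upsilon=\mu-bw$ and $\delta=\mu-b$.

The function $\ell_t=L_\beta(\cdot,Y^t,Z^t)$ is $(\beta-L)$-strongly convex and $(\beta+L)$-smooth. It satisfies $\nabla\ell_t(X^{t+1})=e^t$ and $\ell_t(Y^t)=\Phi(Y^t)$. Define

$$M_t=\mathbb E\ell_t(X^{t+1})+(1+\Gamma)\tau\beta r_t^2+\Upsilon x_t^2 .$$

Step 2 raises $L_\beta$ by $\tau\beta\|R^t\|^2$, and Step 3 minimizes a $\beta$-strongly convex function. Also, strong convexity and (4) give $\mathbb E\ell_t(X^{t+1})\le\mathbb E\ell_t(X^t)-\mu x_t^2$. Hence

$$H_{t+1}+\tfrac\beta2\mathbb E\|Y^{t+1}-Y^t\|^2\le M_t\le\mathbb E\ell_t(X^t)+(1+\Gamma)\tau\beta r_t^2-bw\,x_t^2 .\tag{16}$$

**(i)** For $t\ge1$, (8) gives $r_t\le(1-m)r_{t-1}+mk\big(wx_t+(1-w)x_{t-1}\big)$. Convexity of the square and $(1+\Gamma)(1-m)\le\Gamma$ yield

$$(1+\Gamma)\tau\beta r_t^2\le\Gamma\tau\beta r_{t-1}^2+bw\,x_t^2+b(1-w)x_{t-1}^2 .$$

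Substituting in (16) gives $M_t\le H_t-\delta x_{t-1}^2$, and the descent inequality follows.

Since $\tau k^2\ge\lambda^2$, condition (12) forces $\lambda<\frac12$. Therefore $L+\sigma\le\beta$ and $\Upsilon\ge\mu(1-w)=\frac{\sigma(1-\lambda)}{2\lambda}\ge\frac\sigma2$. Also $(1+\Gamma)\tau\ge\tau/m\ge1$. Smoothness of $\ell_t$ now gives

$$\mathbb E\Phi(Y^t)\le\mathbb E\ell_t(X^{t+1})+\sigma x_tr_t+\tfrac{\beta+L}2r_t^2\le\mathbb E\ell_t(X^{t+1})+\beta r_t^2+\tfrac\sigma2x_t^2\le M_t\le H_t .$$

**(ii)** Expanding $\ell_t$ around $X^{t+1}$ gives $|\mathbb E\ell_t(X^t)-\mathbb E\Phi(Y^t)|\le Ca_t^2$. Since $a_t\to0$, we get $H_*=\Phi_*$.

For the bound on $h_0$, we may assume $G(Y^0)<\infty$. The same expansion at $t=0$ and (11) give

$$h_0\le C_1(\ell_0(X^0)-H_*)+Ca_0^2 .\tag{17}$$

Let $q=\|\nabla F(X^0)+Z^0\|$. By (3), $r_0\le w\lambda x_0+q/\beta$. Since $w<1$, Young's inequality gives $r_0^2\le w^{3/2}\lambda^2x_0^2+Cq^2$. We also have $(1+\Gamma)\tau\beta\lambda^2=bm\le b$. So (16) at $t=0$ gives

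$$H_*\le H_1\le\ell_0(X^0)-b(w-w^{3/2})x_0^2+Cq^2 .$$

Thus $a_0^2\le C(\ell_0(X^0)-H_*+Cq^2)$, and (17) gives the claim. ∎

## C. Supplement on the Parameter Range

The main text of [FI] asserts only that suitable parameters exist. Here we check that the explicit range in [FI, Theorem B.3] also satisfies (9) and (12).

That range requires $\tau<\frac{1+\sqrt5}2$ and, for some $\zeta\in(0,1)$,

$$\frac{\beta-L}2>\frac{\zeta^2(\beta-L)}2+\frac{\epsilon}{2\zeta^2(\beta-L)}+\frac\Lambda{\tau\beta}+\frac{4\Theta\epsilon}{\tau\beta(\beta-L)^2}.\tag{18}$$

Its constants satisfy $\Lambda\ge2\tau^2L^2/m^2$ and $\Theta\ge2\tau^2\beta^2/m^2$. For $\tau\ge1$, this follows from their definitions and the identity $\tau(2-\tau)^2-(1+\tau-\tau^2)=(\tau-1)^3$. For $\tau<1$, it holds once the factor $1/\tau$ lost in the rearrangement [FI, (32)] is restored.

Put $u=L/\beta$ and $v=2\sigma/(\beta-L)$, so that $u+v=\lambda+uv$. The first two terms on the right of (18) sum to at least $\sigma$. Hence $1-\lambda>4\tau(u^2+v^2)/m^2$, and in particular $\lambda<1$. Moreover,

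$$2(u^2+v^2)\ge\lambda^2+2\lambda uv+(u-v)^2\ge\lambda^2+\tfrac\lambda2(u+v)^2\ge\lambda^2\big(1+\tfrac\lambda2\big).$$

Therefore

$$1-\lambda>\tau k^2(2+\lambda).\tag{19}$$

This implies (12), and so $\lambda<\frac12$.

To verify (9), let $\nu=(\lambda+\tau k)/2$. If $\tau\le1$, then $\nu=\lambda<\frac12$. If $\tau\ge1$, then $\nu=k<\frac12$, because $1-\lambda-2\tau k^2=(1-2k)(1+\tau k)$. Using $\lambda\le k$ and $\lambda k\le\tau k^2<\frac{1-\lambda}2$, we get

$$\frac{(\sigma+Lk)^2}{\beta(\beta-L)}\le\frac{\lambda^2\max\{1/4,\,k^2\}}{1-\lambda}\le\frac{\lambda k}2 .$$

Together with (19), this gives

$$\eta>\lambda+\tau k^2(2+\lambda)-4\nu^2-\frac{\lambda k}2=\begin{cases}\lambda\big(1-4\lambda+k(\tfrac32+\lambda)\big)&\text{if }\tau\le1,\\[2pt]\lambda\big(1-\tfrac52k+\tau k^2\big)&\text{if }\tau\ge1.\end{cases}$$

In both cases the right-hand side is at least $\lambda(1-2\nu)(1-\nu/2)>0$, which proves (9). ∎
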